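\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\seq}{\mathrm{seq}}

\title{Dimension-Free Equivalence of Quadratic Risks between\\ Gaussian Linear Regression and the Sequence Model\\ at Bounded Signal-to-Noise Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear regression with $n$ observations, a Gaussian design with known covariance in arbitrary dimension $p$, an unknown noise level, and a proportion of explained variation bounded away from one. We prove that, under quadratic loss, every bounded functional of the standardized coefficients has, over every parameter set, the same minimax risk as in the Gaussian sequence model, up to a constant factor in the sample size and an exponentially small remainder. When the noise level is at most one and the parameter set has metric entropy $o(n)$, the same holds for the unstandardized coefficients with a factor $1+o(1)$. The constant-factor comparison extends to an unknown, well-conditioned covariance within bounded Frobenius distance of a known matrix. It holds in regimes where equivalence in Le Cam's sense fails. As an application, for independent covariates and $k\le p/2$, we determine when the variation explained by the best $k$ covariates can be consistently estimated. If $k\ge p^{1/2+\gamma}$ and $n\le p$, its minimax risk is of order $1\wedge k/(n\log p)$, so that $k$ may exceed $n$.
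\end{abstract}

\section{Introduction}

\subsection{Motivations}

Consider the random design linear model
\begin{equation}\label{eq:reg}
y_i=x_i^T\beta+\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
where the $x_i\sim\cN(0,\Sigma)$ in $\R^p$ and the $\epsilon_i\sim\cN(0,\sigma^2)$ are independent, and $\Sigma$ is invertible. The standardized coefficients and the proportion of explained variation are
\[
\theta:=\frac{\Sigma^{1/2}\beta}{\sqrt{\Var(y_1)}},\qquad \eta:=\|\theta\|^2 .
\]
In genetics $\eta$ is the heritability of a trait. There $p$ is far larger than $n$, and $\beta$ may be too dense to be estimated. One still wants to know $\eta$, and how much of it is carried by the largest effects.

Such questions are much easier to study in the Gaussian sequence model
\begin{equation}\label{eq:seq}
Z=\theta+N^{-1/2}g,\qquad g\sim\cN(0,I_p).
\end{equation}
For known $\Sigma$ and unknown $\sigma$, Verzelen and Gassiat \cite{VG} found the minimax rates for $\eta$ over $k$-sparse vectors, up to a logarithmic gap near $k=\sqrt p$. Their rates agree with those of \eqref{eq:seq} with $N=n$, and they suggested that the sharp results of \cite{CCT} for \eqref{eq:seq} should carry over. Similar agreements have been established for other problems, each with its own estimator and its own lower bound.

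Agreement is far from automatic. It is shown in \cite{VG} that the rates change when $\sigma$ is known, when the design is fixed, and when $\Sigma$ is unknown. We ask whether, for known $\Sigma$ and unknown $\sigma$, the two models agree on \emph{all} estimation problems, including those in which $\beta$ cannot be estimated.

\subsection{Main results}

Our first main result answers this question for quadratic loss. Fix $\eta_0<1$. Let $\Theta$ be any subset of $\{\|\theta\|^2\le\eta_0\}$ and let $F$ be any vector-valued function on $\Theta$ whose range has diameter at most one. The minimax risks for estimating $F(\theta)$ in the two models satisfy
\begin{equation}\label{eq:main}
R^{\seq}_{Cn}(F,\Theta)-e^{-n}\ \le\ R^{\reg}_n(F,\Theta)\ \le\ R^{\seq}_{n/2}(F,\Theta)+e^{-n/50},
\end{equation}
where $C$ depends only on $\eta_0$. There is no condition on $p$ and no sparsity or smoothness assumption. Theorem \ref{thm:main} in fact transfers whole risk functions, so it also covers adaptive and Bayesian problems. Table \ref{tab} lists two companion results, one with sharp constants and one for unknown $\Sigma$.

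\begin{table}[h]
\centering
\caption{Comparison of \eqref{eq:reg} with Gaussian observations of precision $N$, for bounded functionals and quadratic loss. Here $\Gamma$ is the joint covariance of $(y_1,x_1)$.}\label{tab}
\medskip
\small
\begin{tabular}{|l|c|c|c|}
\hline
{\sc Setting} & {\sc Noisy observation of} & $N/n$ & {\sc Theorem}\\ \hline\hline
$\Sigma$ known, $\sigma$ unknown, $\eta\le\eta_0$ & $\theta$ & $\asymp1$ & \ref{thm:main}\\ \hline
$\Sigma$ known, $\sigma\le1$ unknown, entropy $o(n)$ & $\Sigma^{1/2}\beta$ & $1+o(1)$ & \ref{thm:sharp}\\ \hline
$\Sigma$ unknown, $\Gamma\succeq I/M$, $\|\Gamma-I\|_F\le M$ & $\Gamma$ & $\asymp1$ & \ref{thm:cov}\\ \hline
\end{tabular}
\end{table}

The left inequality in \eqref{eq:main} is the harder one. It cannot be proved by simulating regression data from $Z$, because such a simulation is impossible when $p\gg n$ (Proposition \ref{prp:lecam}). We transfer the \emph{mean function} of an estimator instead. Its Taylor coefficients at a point bound the regression risk from below, and they give the exact risk of the unbiased estimator in \eqref{eq:seq}. The two expressions are comparable only up to degree $O(n)$. An analytic continuation argument produces one polynomial of that degree which approximates the mean function, with all its derivatives, at every parameter at once and in every dimension.

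Our second main result uses \eqref{eq:main} to solve a new problem. Let $\Sigma=I_p$ and let $\eta_k$ be the proportion of variation explained by the best $k$ covariates. Then $\eta-\eta_k$ is the heritability that any list of $k$ markers must miss. For $k\le p/2$, we prove that $\eta_k$ is consistently estimable, uniformly over all $\beta$ and $\sigma$, if and only if $n$ is large compared to
\begin{equation}\label{eq:nstar}
n^*(k,p):=k\,\frac{\log(2+\sqrt p/k)}{\log(2+k/\sqrt p)} .
\end{equation}
We also obtain the minimax rate when $k\ge p^{1/2+\gamma}$ and $n\le p$ (Theorem \ref{thm:subset}).

\subsection{Related work}

Results have been carried from \eqref{eq:seq} to \eqref{eq:reg} for signal detection \cite{ITV}, for sparse estimation with sharp constants \cite{SC}, and for the explained variation and the norm of $\beta$ \cite{Dicker,VG,CCCTW}. The closest work to our application is that of Carpentier and Verzelen, who test $k$-sparsity in the sequence model \cite{CV1} and then in regression \cite{CV2}. They note that the raw correlations are nearly distributed as in \eqref{eq:seq} when the signal is weak. Their regression tests require $k\log p\lesssim n$, and their lower bound needs a separate and much longer moment-matching argument. Fan, Shen, Wang and Wu \cite{FSWW} estimate the law of i.i.d.\ effects from $n=p^{1-o(1)}$ observations. We know of no earlier comparison of the two models that covers all functionals in all dimensions.

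General comparisons are classically obtained through Le Cam equivalence \cite{BL}. For linear models with functional covariates this was done by Meister \cite{Meister}, under smoothness conditions. Bresler and Harbuzova \cite{BH} reduce the sparse spiked covariance model to the spiked Wigner model when $n$ exceeds the dimension. These results control total variation distances. Closer in spirit to our method are the signed kernels of \cite{LBP} and the comparison of low-degree likelihood ratios across exponential families in \cite{Kunisky}.

Our tools are classical: Bhattacharyya's inequalities \cite{Bhat}, unbiased estimation by the inverse heat flow \cite{Kolm}, the Poisson chaos expansion \cite{LP}, and summation of power series by conformal maps. The application uses Fourier estimators and moment matching as in \cite{LNS,CV1}, with priors constructed as in \cite{WY}.

\subsection{Notations and Organization}

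We write $\E_{\beta,\sigma}$ and $\E^N_\theta$ for expectations in \eqref{eq:reg} and \eqref{eq:seq}; the precision $N$ need not be an integer. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices and tensors. We set $(t)_m=t(t+1)\cdots(t+m-1)$. The positive constants $c,C$ may change from line to line.

Throughout, $\cA$ is a closed convex subset of some $\R^d$ with diameter at most one and, after a translation, $0\in\cA$. No constant depends on $d$. Unless stated otherwise, estimators take values in $\cA$. They may be randomized, since averaging over the randomization does not increase any quadratic risk.

Section \ref{sec:known} treats known $\Sigma$, and Section \ref{sec:rates} derives minimax rates. Section \ref{sec:unknown} treats unknown $\Sigma$. Extensions and limitations are discussed in Section \ref{sec:disc}. The proofs are in Sections \ref{sec:upper} and \ref{sec:lower}.

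\section{Equivalence when $\Sigma$ is known}\label{sec:known}

\subsection{Arbitrary parameter sets}

\begin{thm}\label{thm:main}
Let $n,p\ge1$ and let $\Sigma$ be known.
\begin{enumerate}
\item[(i)] For every estimator $\psi$ in \eqref{eq:seq} with $N=n/2$, there is an estimator $T$ in \eqref{eq:reg} such that, for all $\beta\in\R^p$, $\sigma>0$ and $a\in\cA$,
\[
\E_{\beta,\sigma}\|T-a\|^2\le \E^N_\theta\|\psi-a\|^2+e^{-n/50}.
\]
\item[(ii)] For every $\eta_0<1$ there is a constant $C=C(\eta_0)$ with the following property. For every estimator $T$ in \eqref{eq:reg}, there is an estimator $\psi$ in \eqref{eq:seq} with $N=Cn$ such that
\[
\E^N_\theta\|\psi-a\|^2\le \E_{\beta,\sigma}\|T-a\|^2+e^{-n}
\]
for all $a\in\cA$ and all $(\beta,\sigma)$ with $\Var(y_1)=1$ and $\eta\le\eta_0$.
\end{enumerate}
\end{thm}

For $F:\Theta\to\cA$, define
\[
R^{\reg}_n(F,\Theta):=\inf_T\sup_{(\beta,\sigma):\,\theta\in\Theta}\E_{\beta,\sigma}\|T-F(\theta)\|^2,\qquad
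R^{\seq}_N(F,\Theta):=\inf_\psi\sup_{\theta\in\Theta}\E^N_\theta\|\psi-F(\theta)\|^2 .
\]
Every $\theta$ in the open unit ball arises from a pair $(\beta,\sigma)$ with $\Var(y_1)=1$. Taking $a=F(\theta)$ therefore gives the following.

\begin{cor}
Inequality \eqref{eq:main} holds for every $\Theta\subset\{\|\theta\|^2\le\eta_0\}$ and every $F:\Theta\to\cA$.
\end{cor}

\begin{rem}
The transferred estimator depends on neither $F$ nor $\Theta$. Adaptive procedures thus remain adaptive, and lower bounds on the cost of adaptation carry over. Taking for $F$ an indicator covers consistent testing between two composite hypotheses.
\end{rem}

\subsection{Sharp constants}

When the parameter can be roughly located, the constant factors disappear. The natural parameter is then $b:=\Sigma^{1/2}\beta$, with an unknown noise level $\sigma\le1$. Set
\[
\overline R^{\reg}_n(F,\Theta):=\inf_T\sup_{b\in\Theta,\ 0<\sigma\le1}\E_{\beta,\sigma}\|T-F(b)\|^2 .
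\]

\begin{thm}\label{thm:sharp}
For every $\varepsilon\in(0,1)$ there are $\delta,C>0$, depending only on $\varepsilon$, such that the following holds for known $\Sigma$. If $\Theta\subset\R^p$ is covered by at most $e^{\delta n}$ balls of radius $\delta$, then for every $F:\Theta\to\cA$,
\[
R^{\seq}_{(1+\varepsilon)n}(F,\Theta)-Ce^{-\delta n}\le \overline R^{\reg}_n(F,\Theta)\le R^{\seq}_{(1-\varepsilon)n}(F,\Theta)+Ce^{-\delta n}.
\]
\end{thm}

For each $\varepsilon$, the condition eventually holds for uniformly bounded sets of $k$-sparse vectors with $k\log(ep/k)=o(n)$. It still holds after adding arbitrary dense vectors of norm $o(1)$, whatever $p$ is. On such sets, sharp sample size thresholds are the same in the two models.

\subsection{The data cannot be simulated}

\begin{prp}\label{prp:lecam}
Let $\Sigma=I_p$, $\Var(y_1)=1$, and let $\Theta$ be the sphere of fixed radius $r\in(0,1)$. Assume that $n\to\infty$ and $(n+N)/p\to0$. For any Markov kernels applied to $Z$, the supremum over $\Theta$ of the total variation distance between the output and the data \eqref{eq:reg} tends to one.
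\end{prp}

Thus simulating the data requires $N$ of order at least $p$, whereas matching all quadratic risks requires only $N$ of order $n$.

\section{Minimax rates for explained variation}\label{sec:rates}

In this section $\Sigma=I_p$. By \cite[Theorems 4 and 5]{CCT}, the minimax risk for $\|\theta\|^2$ in \eqref{eq:seq}, over $k$-sparse vectors of norm at most $r$, is of order $r^4\wedge\{r^2/N+k^2\log^2(1+\sqrt p/k)/N^2\}$. Apply Theorem \ref{thm:main}(i) with $r=1$ and Theorem \ref{thm:main}(ii) with $r=1/2$. The remainders are negligible for large $n$, and risks are nonincreasing in $n$. We obtain the following.

\begin{cor}
For all $n\ge1$ and $1\le k\le p$, the minimax quadratic risk for $\eta$ over $k$-sparse $\beta$ and $\sigma>0$ is of order
\[
1\wedge\Big\{\frac1n+\frac{k^2}{n^2}\log^2\Big(1+\frac{\sqrt p}{k}\Big)\Big\}.
\]
\end{cor}

This is the rate suggested in \cite{VG}. Its analogue for $\|\beta\|^2$ was proved directly in \cite{CCCTW} when $k\log(ep/k)\lesssim n$.

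We now drop sparsity and consider
\[
\eta_k:=\max_{|S|=k}\frac{\Var\big(\E[y_1\mid (x_{1j})_{j\in S}]\big)}{\Var(y_1)}=\max_{|S|=k}\sum_{j\in S}\theta_j^2 .
\]
Let $R^*(n,k,p)$ be the minimax quadratic risk for $\eta_k$ over all $\beta\in\R^p$ and $\sigma>0$.

\begin{thm}\label{thm:subset}
Assume that $\Sigma=I_p$ and $1\le k\le p/2$.
\begin{enumerate}
\item[(i)] Along any sequence of such triples, $R^*(n,k,p)\to0$ if and only if $n/n^*(k,p)\to\infty$, with $n^*$ defined in \eqref{eq:nstar}.
\item[(ii)] If $k\ge p^{1/2+\gamma}$ for some $\gamma>0$ and $n\le p$, then, with constants depending only on $\gamma$,
\[
R^*(n,k,p)\asymp 1\wedge\frac{k}{n\log p}.
\]
\end{enumerate}
\end{thm}

\begin{rem}
Estimating a $k$-sparse vector requires of order $k\log(p/k)$ observations. In the regime (ii), of order $k/\log p$ observations already reveal how well the best $k$ covariates would predict. For $p=n^{3/2}$, say, $\eta_k$ is consistently estimable when $n\le k=o(n\log n)$, although any $k$ covariates then interpolate the data. This does not conflict with the impossibility of testing $k$-sparsity for $k\ge n$ in \cite{CV2}, where distances are measured relative to $\sigma$ and the signal is unbounded.
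\end{rem}

\section{Equivalence when $\Sigma$ is unknown}\label{sec:unknown}

The vectors $U_i=(y_i,x_i)$ form a centered Gaussian sample whose covariance $\Gamma$ determines $(\beta,\sigma,\Sigma)$. We therefore compare, in any dimension $q$, the experiments
\begin{equation}\label{eq:cov}
U_1,\dots,U_n\ \text{i.i.d.}\ \cN(0,\Gamma)\qquad\text{and}\qquad \Gamma+N^{-1/2}G,
\end{equation}
where $G$ is a standard Gaussian vector in the space $\mathbb S_q$ of symmetric matrices with the Frobenius norm. Their expectations are denoted by $\E_\Gamma$ and $\E^N_\Gamma$. For $M\ge1$, let
\[
\cG(M):=\{\Gamma\in\mathbb S_q:\ \Gamma\succeq I/M,\ \|\Gamma-I\|\le M\}.
\]

\begin{thm}\label{thm:cov}
There is $C=C(M)$ such that the following holds for all $n,q\ge1$.
\begin{enumerate}
\item[(i)] Let $N=n/(18M^2)$. For every estimator $\psi$ in the matrix experiment there is an estimator $T$ based on the sample such that $\E_\Gamma\|T-a\|^2\le\E^N_\Gamma\|\psi-a\|^2+e^{-n/8}$ for all $\Gamma\in\cG(M)$ and $a\in\cA$.
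\item[(ii)] Let $N=Cn$. For every $T$ there is $\psi$ such that $\E^N_\Gamma\|\psi-a\|^2\le\E_\Gamma\|T-a\|^2+e^{-n}$ for all $\Gamma\in\cG(M)$ and $a\in\cA$.
\end{enumerate}
\end{thm}

By a linear change of variables, $I$ can be replaced by any known covariance, with distances measured after whitening. The class covers well-conditioned perturbations of bounded rank, such as those behind the impossibility theorem of \cite{VG}. It also covers spiked covariance models with boundedly many bounded spikes of either sign.

For polynomial estimators the Frobenius condition is not needed. In the next statement estimators take values in $\R^d$, and the variance of $T$ is $\E\|T-\E T\|^2$.

\begin{prp}\label{prp:poly}
Let $D\le n/2$, and let $\Gamma$ range over all matrices with spectrum in $[1/M,M]$.
\begin{enumerate}
\item[(i)] For every polynomial $\psi$ of degree at most $D$ in the matrix experiment with $N=n/(4M^2)$, there is a polynomial $T$ of degree at most $2D$ in the sample with the same mean and no larger variance at every $\Gamma$.
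\item[(ii)] The same holds with the roles of $\psi$ and $T$ exchanged and $N=M^2n$.
\end{enumerate}
\end{prp}

In particular, low-degree lower bounds for Gaussian additive models, in the sense of \cite{SW}, transfer to well-conditioned covariance models.

\section{Discussion and extensions}\label{sec:disc}

\subsection{Other designs and binary responses}

Let $(x,y)$ have any distribution with $\E xx^T=I_p$ and $\E y^2xx^T\preceq LI_p$. No linear model is assumed. Proposition \ref{prp:transfer}, applied to $W=yx$, transfers every sequence model estimator with $N=n/(2L)$ to the best linear predictor $b=\E yx$, with remainder $e^{-n/8}$. Moreover, the estimator in Theorem \ref{thm:main}(i) uses only the signs of the $y_i$. Both parts of that theorem therefore hold for the probit model, in which only these signs and the $x_i$ are observed.

\subsection{Knowledge of the noise level}

Let $\Sigma=I_p$, $\sigma=1$, and let $\|\beta\|$ be bounded. The only unknown entries of $\Gamma$ are then $\beta$ and $1+\|\beta\|^2$. By Theorem \ref{thm:cov}, knowing $\sigma$ amounts to adding to the sequence model one observation of $\|\beta\|^2$ with variance of order $1/n$. This accounts for the root-$n$ rate noted in \cite{VG}.

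\subsection{Limitations}

The constant $C(\eta_0)$ must diverge as $\eta_0\to1$. Indeed, a few nearly noiseless observations locate a $1$-sparse vector, whereas \eqref{eq:seq} needs $N\gtrsim\log p$. The transferred estimators are explicit, but we do not claim that they are computable in polynomial time. Finally, we do not know whether Theorem \ref{thm:cov} holds for all estimators under a spectral bound alone, even when $q$ is polynomial in $n$.

\section{Proofs of the upper bounds}\label{sec:upper}

\subsection{Preliminary notation}

Let $f$ be an $\R^d$-valued analytic function on an open subset of a Euclidean space. Its Taylor coefficients at $b$ are the symmetric tensors $f^b_m:=\nabla^mf(b)/m!$, so that $f(b+h)=\sum_mf^b_m[h^{\otimes m}]$. Define
\[
\|f\|_{N,b}^2:=\sum_{m\ge0}\frac{m!}{N^m}\|f^b_m\|^2 .
\]
Let $\psi$ have at most polynomial growth and let $f(b)=\E^N_b\psi$. Parseval's identity for the Hermite expansion of $g\mapsto\psi(b+N^{-1/2}g)$ reads
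\begin{equation}\label{eq:parseval}
\E^N_b\|\psi-a\|^2=\|f-a\|_{N,b}^2\qquad\text{for all }a,b .
\end{equation}
Conversely, every polynomial $P$ is the mean function of the polynomial $e^{-\Delta/(2N)}P$, where $\Delta$ is the Laplacian. Projecting this polynomial on $\cA$ gives an estimator $\psi_P$ with
\begin{equation}\label{eq:psiP}
\E^N_b\|\psi_P-a\|^2\le\|P-a\|_{N,b}^2\qquad\text{for all }b\text{ and all }a\in\cA .
\end{equation}

\subsection{From the sequence model to a sample}

\begin{prp}\label{prp:transfer}
Let $\varepsilon\in(0,1)$ and $LN\le(1-\varepsilon)n$. For every estimator $\psi$ there is an estimator $T(W_1,\dots,W_n)$ with the following property. If the $W_i$ are i.i.d.\ with mean $b$ and $\E W_1W_1^T\preceq LI$, then
\[
\E\|T-a\|^2\le\E^N_b\|\psi-a\|^2+e^{-\varepsilon^2n/2}\qquad\text{for all }a\in\cA .
\]
\end{prp}

\begin{proof}
Extend the sample to an infinite sequence. Let $n'$ be an independent Poisson variable with mean $\lambda=(1-\varepsilon)n$. With $f(b)=\E^N_b\psi$, set
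\[
S(f):=\sum_{m=0}^{n'}\lambda^{-m}\sum_{\substack{i_1,\dots,i_m\le n'\\ \text{distinct}}}f^0_m[W_{i_1}\otimes\dots\otimes W_{i_m}].
\]
This is linear in $f$, and $S(f-a)=S(f)-a$. We claim that $\E\|S(f)\|^2\le\|f\|^2_{N,b}$.

Let $A=\E W_1W_1^T$ and $e_t=e^{\langle t,\cdot\rangle}$. Then $S(e_t)=\prod_{i\le n'}(1+\langle t,W_i\rangle/\lambda)$, and the Poisson generating function gives
\[
\E\,S(e_t)S(e_u)=\exp\big(\langle t+u,b\rangle+t^TAu/\lambda\big).
\]
Expanding $\exp(t^TAu/\lambda)$ shows that, for a finite linear combination $f$ of exponentials,
\[
\E\|S(f)\|^2=\sum_m\frac{m!}{\lambda^m}\langle f^b_m,A^{\otimes m}f^b_m\rangle\le\|f\|^2_{N,b}.
\]
In general, approximate $\psi$ in $L^2(\cN(b,I/N))$ by linear combinations of exponentials. Their mean functions are again such combinations, and they converge to $f$ in $\|\cdot\|_{N,b}$ by Parseval's identity. Each $f^0_m$ is a continuous linear functional of $\psi$ in this $L^2$ space. Hence the finite sums $S$ converge pointwise, and Fatou's lemma proves the claim.

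Let $T$ be the projection of $S(f)$ on $\cA$ if $n'\le n$, and $T=0$ otherwise. Apply the claim to $f-a$ and use \eqref{eq:parseval}. Chernoff's bound $\P(n'>n)\le e^{-\varepsilon^2n/2}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Take $W_i=\sqrt{\pi/2}\,\operatorname{sign}(y_i)\Sigma^{-1/2}x_i$. As $\E[\Sigma^{-1/2}x_i\mid y_i]=\theta y_i/\sqrt{\Var(y_i)}$, we have $\E W_i=\theta$. Also $\E W_iW_i^T=(\pi/2)I$. Apply Proposition \ref{prp:transfer} with $\varepsilon=1-\pi/4$, for which $\varepsilon^2/2>1/50$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cov}(i)]
Take $W_i=U_iU_i^T-I$, whose mean is $\Gamma-I$. For $B\in\mathbb S_q$,
\[
\E\langle W_1,B\rangle^2=2\operatorname{tr}(B\Gamma B\Gamma)+\langle\Gamma-I,B\rangle^2\le9M^2\|B\|^2 .
\]
Apply Proposition \ref{prp:transfer} to $\psi(I+\cdot)$ with $\varepsilon=1/2$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:sharp}]
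We may take $\Sigma=I_p$. Let $r^2=\varepsilon/6$ and $\delta\le r/4$. Among the centers $v$ of the covering balls, let $\hat v$ minimize the residual sum of squares on the first $n_1=\lfloor\varepsilon n/4\rfloor$ observations. For each $v$, this sum is distributed as $(\sigma^2+\|b-v\|^2)\chi^2_{n_1}$. With probability at least $1-2e^{\delta n-cn_1r^4}$, all these $\chi^2$ variables lie in $n_1[1-r^2/8,1+r^2/8]$. Comparing $\hat v$ with a center within $\delta$ of $b$ then gives
\[
(1-r^2/8)\|b-\hat v\|^2\le r^2/4+2\delta^2,
\]
so that $h=b-\hat v$ has norm at most $r$.

On the remaining observations, set $W_i=(y_i-x_i^T\hat v)x_i$. Conditionally on $\hat v$, these vectors have mean $h$ and second moment $(\sigma^2+\|h\|^2)I+2hh^T\preceq(1+\varepsilon/2)I$. Since $(1+\varepsilon/2)(1-\varepsilon)n\le(1-\varepsilon/4)(n-n_1)$, Proposition \ref{prp:transfer} applies to $\psi(\hat v+\cdot)$. For $\delta$ small enough, all remainders are at most $Ce^{-\delta n}$.
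\end{proof}

\begin{proof}[Proof of Proposition \ref{prp:poly}(i)]
The mean $f$ of $\psi$ is a polynomial of degree at most $D$. There is a unique symmetric function of $D$ matrices, affine in each, which equals $f$ on the diagonal. Let $T$ be the $U$-statistic with this kernel in $W_i=U_iU_i^T$. By uniqueness of the kernel, for every $\Gamma$,
\[
T=\sum_{m\le D}\binom nm^{-1}\sum_{i_1<\dots<i_m}f^\Gamma_m[(W_{i_1}-\Gamma)\otimes\dots\otimes(W_{i_m}-\Gamma)].
\]
The terms are orthogonal, and the covariance operator of $W_1$ is at most $2M^2$. As $\binom nm\ge(n/2)^m/m!$, we get $\E_\Gamma\|T-f(\Gamma)\|^2\le\|f-f(\Gamma)\|^2_{N,\Gamma}$. Conclude by \eqref{eq:parseval}.
\end{proof}

\subsection{Upper bounds in Theorem \ref{thm:subset}}

By Theorem \ref{thm:main}(i), it suffices to work in \eqref{eq:seq} with $N=n/2$ and $\|\theta\|\le1$. Rescale so that $Z\sim\cN(\mu,I_p)$ with $\|\mu\|^2\le N$. The sum of the $k$ largest $\mu_j^2$ is
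\begin{equation}\label{eq:Qk}
Q_k:=N\eta_k=\min_{\tau\ge0}\Big\{k\tau^2+\sum_j(\mu_j^2-\tau^2)_+\Big\}.
\end{equation}
The minimum is attained at the $k$-th largest $|\mu_j|$, denoted by $\tau_*$. Note that $\tau_*\le\tau_0:=\sqrt{N/k}$.

\paragraph{Case $k\ge\sqrt p$: bias.}
Let $\omega^2=\log(2+k/\sqrt p)$ and $\Lambda=\tau_0\omega$, so that $\Lambda^2\asymp N/n^*(k,p)$. We may assume $\Lambda\ge1$. Fix an even Schwartz probability density $\kappa$ whose Fourier transform $\hat\kappa$ vanishes outside $[-1,1]$. Let $\omega\zeta$ have density $\kappa$, and define
\[
g_\tau(u):=\E\big((u+\zeta)^2-\tau^2\big)_+-\E(\zeta^2-\tau^2)_+,\qquad
\widetilde Q:=\min_{0\le\tau\le2\tau_0}\Big\{k\tau^2+\sum_jg_\tau(\mu_j)\Big\}.
\]
The function $g_\tau$ is convex, even and zero at the origin, and $g_\tau(u)\ge u^2-\tau^2$. Hence $g_\tau(u)\ge(u^2-\tau^2)_+$ and $\widetilde Q\ge Q_k$.

For the reverse inequality, choose $\tau=\tau_*+s$ with $s>0$ and $\tau s=\tau_0/\omega$. Then $s^2\le\tau_0/\omega\le\tau_0^2$, so $\tau\le2\tau_0$. Also $(\tau\omega)^2\ge\Lambda$. If $|u|\ge\tau_*$, then
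\[
\tau^2+g_\tau(u)\le u^2+\E\zeta^2+\E\big(\tau^2-(u+\zeta)^2\big)_+\le u^2+\E\zeta^2+2\tau(s+\E|\zeta|)\le u^2+C\tau_0/\omega .
\]
If $\tau/2\le|u|\le\tau_*$, then
\[
g_\tau(u)\le\E\big[2\tau(|\zeta|-s)_++\zeta^2\big]\le3(\tau/s)\E\zeta^2\le Cu^2/\Lambda .
\]
If $|u|\le\tau/2$, then
\[
g_\tau''(u)=2\P(|u+\zeta|>\tau)+2\tau\omega\big[\kappa(\omega(\tau-u))+\kappa(\omega(\tau+u))\big]\le C(\tau\omega)^{-2}\le C/\Lambda,
\]
so again $g_\tau(u)\le Cu^2/\Lambda$. Use the first bound for the $k$ largest coordinates and the other two for the rest. Since $k\tau_0/\omega=N/\Lambda$, we obtain $0\le\widetilde Q-Q_k\le CN/\Lambda$.

\paragraph{Case $k\ge\sqrt p$: variance.}
We have $(\tau^2-u^2)_+=\int\cos(wu)\nu_\tau(w)\,dw$, where
\[
\nu_\tau(w)=\frac{2(\sin\tau w-\tau w\cos\tau w)}{\pi w^3},\qquad \sup_{\tau\le2\tau_0}|\nu_\tau(w)|\le C\min(\tau_0^3,\tau_0/w^2).
\]
Therefore
\[
g_\tau(u)=u^2+\int_{-\omega}^{\omega}(\cos(wu)-1)\,\hat\kappa(w/\omega)\,\nu_\tau(w)\,dw .
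\]
Define $\widehat Q$ as $\widetilde Q$, with $\mu_j^2$ and $\cos(w\mu_j)$ replaced by their unbiased estimators $Z_j^2-1$ and $e^{w^2/2}\cos(wZ_j)$. The latter has variance at most $w^2e^{w^2}$. The bound on $\nu_\tau$ is uniform in $\tau$, so Minkowski's inequality gives
\[
\big(\E|\widehat Q-\widetilde Q|^2\big)^{1/2}\le C\big(\sqrt p+\sqrt N+\sqrt p\,e^{\omega^2/2}\tau_0\log(e\Lambda)\big).
\]
Substituting $N=k\Lambda^2/\omega^2$ and the value of $\omega$, we arrive at
\[
\big(\E|\widehat Q/N-\eta_k|^2\big)^{1/2}\le\frac C\Lambda\Big(1+(\sqrt p/k)^{1/4}\log(e\Lambda)\Big).
\]
Truncation to $[0,1]$ does not increase the error. The bound tends to zero as $\Lambda\to\infty$. Under the assumptions of (ii), we have $\log(e\Lambda)\le C\log p$ and $\sqrt p/k\le p^{-\gamma}$, so it is at most $C(\gamma)/\Lambda$. This is the claimed rate.

\paragraph{Case $k<\sqrt p$.}
Assume that $N/n^*(k,p)\to\infty$, and fix $\varepsilon>0$. Restricting $\tau^2$ in \eqref{eq:Qk} to the grid $\{l\varepsilon\tau_0^2:1\le l\le\lceil1/\varepsilon\rceil\}$ changes the minimum by at most $\varepsilon N$. It suffices to estimate $\sum_j(\mu_j^2-\tau^2)_+$ with quadratic risk $o(N^2)$ at each grid point. At such a point, $\tau^2/\log(2+\sqrt p/k)\to\infty$.

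Adding and subtracting a standard Gaussian vector splits $Z$ into independent $Z',Z''\sim\cN(\mu,2I_p)$. The function $v(u)=(1-\tau^2/u^2)_+$ is $(2/\tau)$-Lipschitz. Hence $\sum_j(Z_j'^2-2)v(Z_j'')$ has bias at most $CN/\tau$. Its variance is at most
\[
8\sum_j\P(|Z_j''|>\tau)+8N+\frac{8N^2}{\tau^2}\le C\Big(pe^{-\tau^2/16}+N+\frac{N^2}{\tau^2}\Big)=o(N^2),
\]
because at most $4N/\tau^2$ coordinates satisfy $|\mu_j|>\tau/2$, and eventually $N\ge k$. \qed

\section{Proofs of the lower bounds}\label{sec:lower}

\subsection{A Bhattacharyya inequality for covariance matrices}

The next lemma can also be read from the classical zonal polynomial expansion of $\det(I-HH')^{-n/2}$. We give a direct proof.

\begin{lem}\label{lem:bhat}
Let $T(U_1,\dots,U_n)\in\R^d$ have at most polynomial growth, and let $f(\Gamma)=\E_\Gamma T$. Then $f$ is analytic on the positive definite cone. If $\Gamma\succeq\lambda I$ with $\lambda>0$, then for every $a$,
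\[
\sum_{m\ge0}\frac{\lambda^{2m}\,m!}{(n/2)_m}\|(f-a)^\Gamma_m\|^2\le\E_\Gamma\|T-a\|^2 .
\]
\end{lem}

\begin{proof}
Up to a power of $\det\Gamma$, the function $f$ is a Laplace transform in $\Gamma^{-1}$, hence analytic. We may take $T$ scalar and $a=0$. The map $H\mapsto\Gamma^{-1/2}H\Gamma^{-1/2}$ has norm at most $1/\lambda$, so whitening the sample reduces the claim to $\Gamma=I$ and $\lambda=1$.

Let $\phi$ be the standard Gaussian density on $\R^q\otimes\R^n$ and let $A_l=\int T\,\nabla^l\phi$. These tensors are symmetric, and $\sum_l\|A_l\|^2/l!=\E_IT^2$ by \eqref{eq:parseval}. Differentiating the density of the sample with respect to $\Gamma$ in the direction $H$ amounts to applying $\frac12\sum_i\operatorname{tr}(H\nabla^2_{U_i})$. Hence, for $B\in\mathbb S_q^{\otimes m}\subset(\R^q)^{\otimes2m}$,
\[
\langle\nabla^mf(I),B\rangle=2^{-m}\langle A_{2m},B\otimes J\rangle,\qquad J:=I_n^{\otimes m}\in(\R^n)^{\otimes2m}.
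\]
We may replace $B\otimes J$ by its average over the permutations $\pi$ of the $2m$ factors. This average has squared norm
\[
\frac1{(2m)!}\sum_\pi\langle B,\pi B\rangle\langle J,\pi J\rangle\le\frac{\|B\|^2}{(2m)!}\sum_\pi\langle J,\pi J\rangle,
\]
because $J$ has nonnegative entries. By Wick's formula, $\sum_\pi\pi J=2^mm!\,\E g^{\otimes2m}$ with $g\sim\cN(0,I_n)$. The last sum is thus $2^mm!\,\E\|g\|^{2m}=4^mm!\,(n/2)_m$. It follows that
\[
\|\nabla^mf(I)\|^2\le m!\,(n/2)_m\frac{\|A_{2m}\|^2}{(2m)!}.
\]
Divide by $m!\,(n/2)_m$ and sum over $m$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prp:poly}(ii)]
The mean $f$ of $T$ is a polynomial in $\Gamma$ of degree at most $D$. Take $\psi=e^{-\Delta/(2N)}f$. Since $(n/2)_m\le n^m$ for $m\le D$, the claim follows from \eqref{eq:parseval} and Lemma \ref{lem:bhat} with $a=f(\Gamma)$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:cov}(ii) and \ref{thm:main}(ii)}

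For a general estimator $\|f\|_{N,\Gamma}$ may be infinite, since $(n/2)_m$ eventually exceeds $N^m$. The following lemma removes the high degrees simultaneously at all $\Gamma$.

\begin{lem}\label{lem:approx}
There is an integer $C_1\ge1$, depending only on $M$, with the following property. If $\|T\|\le1$ and $f(\Gamma)=\E_\Gamma T$, there is a polynomial $P$ of degree at most $D=C_1n$ such that
\[
\sum_{m\ge0}(8M)^{-m}\|(P-f)^\Gamma_m\|\le e^{-n}/3\qquad\text{for all }\Gamma\in\cG(M).
\]
\end{lem}

\begin{proof}
Fix $\Gamma=I+H\in\cG(M)$. For $t\in[0,1]$ we have $I+tH\succeq I/M$. Lemma \ref{lem:bhat} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:wiener}
\sum_m(2M)^{-m}\|f^{I+tH}_m\|\le\Big(\sum_m4^{-m}\frac{(n/2)_m}{m!}\Big)^{1/2}=(4/3)^{n/4}\le e^n .
\end{equation}
In particular, the Taylor series at $I+tH$ converges on the open ball of radius $1/(2M)$. This ball lies in the positive definite cone, so the series equals $f$ there.

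Let $\rho=1/(8M)$. Let $\mathcal B$ be the Banach space of power series $u=\sum_mu_m[h^{\otimes m}]$ in $h\in\mathbb S_q$, with complex symmetric coefficients and norm $\sum_m\rho^m\|u_m\|$. Let $\mathcal U\subset\mathbb C$ be the open neighborhood of $[0,1]$ of radius $1/(4M^2)$. For $t\in[0,1]$ and $|z-t|<1/(4M^2)$, define
\[
\Psi(z):=\sum_mf^{I+tH}_m\big[((z-t)H+zh)^{\otimes m}\big].
\]
By the binomial formula, the $m$-th term has norm at most
\[
\|f^{I+tH}_m\|\,(|z-t|M+|z|\rho)^m\le\|f^{I+tH}_m\|(2M)^{-m}.
\]
So $\Psi$ is a holomorphic $\mathcal B$-valued function on this disc, bounded by $e^n$ thanks to \eqref{eq:wiener}. For real $z$, it is the Taylor series of $h\mapsto f(I+z(H+h))$, which does not involve $t$. The definitions on overlapping discs therefore agree, and $\Psi$ is holomorphic on $\mathcal U$. Its value $\Psi(1)$ is the Taylor series of $f$ at $\Gamma$, while near zero
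\begin{equation}\label{eq:Psi0}
\Psi(z)=\sum_mz^mf^I_m[(H+h)^{\otimes m}].
\end{equation}

Let $\Phi$ map the unit disc conformally onto $\mathcal U$, with $\Phi(0)=0$ and $\Phi(w)=1$ for some $w\in(0,1)$. Both $\Phi$ and $w$ depend only on $M$. By Cauchy's inequality, the Taylor coefficients of $\Psi\circ\Phi$ have norm at most $e^n$. Its Taylor polynomial of degree $D$, evaluated at $w$, is thus within $e^nw^{D+1}/(1-w)$ of $\Psi(1)$. By \eqref{eq:Psi0} and $\Phi(0)=0$, this value equals
\[
\sum_{m\le D}\alpha_mf^I_m[(H+h)^{\otimes m}],
\]
where $\alpha_m$ is the Taylor polynomial of degree $D$ of $\Phi^m$, evaluated at $w$. The numbers $\alpha_m$ do not depend on $H$. Taking real parts, the single polynomial
\[
P(\Gamma'):=\sum_{m\le D}\operatorname{Re}(\alpha_m)f^I_m[(\Gamma'-I)^{\otimes m}]
\]
satisfies $\sum_m\rho^m\|(P-f)^\Gamma_m\|\le e^nw^{D+1}/(1-w)$ for every $\Gamma\in\cG(M)$. It remains to take $C_1$ large.
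\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cov}(ii)]
Take $P$ and $D$ from Lemma \ref{lem:approx}, and let $N=64M^2D$. For $m\le D$ we have $m!\le D^m$ and $(n/2)_m\le(2D)^m$. Hence
\[
\frac{m!}{N^m}\le(8M)^{-2m}\qquad\text{and}\qquad\frac{m!}{N^m}\le\frac{M^{-2m}m!}{(n/2)_m}.
\]
The coefficients of $P-a$ vanish beyond degree $D$. For $m\le D$, split them as $(f-a)^\Gamma_m+(P-f)^\Gamma_m$. Lemmas \ref{lem:bhat} and \ref{lem:approx} then give
\[
\|P-a\|_{N,\Gamma}\le\big(\E_\Gamma\|T-a\|^2\big)^{1/2}+e^{-n}/3 .
\]
Square this inequality, use $\|T-a\|\le1$, and take $\psi=\psi_P$ as in \eqref{eq:psiP}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
When $\Var(y_1)=1$, the vector $(y_1,\Sigma^{-1/2}x_1)$ has covariance
\[
\Gamma(\theta):=\begin{pmatrix}1&\theta^T\\ \theta&I_p\end{pmatrix}.
\]
Its smallest eigenvalue is $1-\|\theta\|$, and $\|\Gamma(\theta)-I\|=\sqrt2\|\theta\|$. Thus $\Gamma(\theta)\in\cG(M)$ with $M=2/(1-\sqrt{\eta_0})$. The matrix $\Gamma(\theta)+N^{-1/2}G$ can be generated exactly from an observation of \eqref{eq:seq} with precision $2N$, because its other entries do not depend on $\theta$. Apply Theorem \ref{thm:cov}(ii).
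\end{proof}

\subsection{Lower bound in Theorem \ref{thm:sharp}}

\begin{lem}\label{lem:local}
Let $\varepsilon\in(0,1)$, $r=\varepsilon^2/500$ and $N=(1+\varepsilon)n$. For every estimator $T$ there is an estimator $\psi$ such that
\[
\E^N_\theta\|\psi-a\|^2\le\E_{\Gamma(\theta)}\|T-a\|^2+Ce^{-cn}
\]
for all $\|\theta\|\le r$ and $a\in\cA$, where $c,C$ depend only on $\varepsilon$.
\end{lem}

\begin{proof}
Let $f(\theta)=\E_{\Gamma(\theta)}T$. The map $\theta\mapsto\Gamma(\theta)$ multiplies distances by $\sqrt2$, and $2^m(n/2)_m\le(n+2m)^m$. Lemma \ref{lem:bhat} therefore gives
\begin{equation}\label{eq:bhatreg}
\sum_m\frac{(1-\|\theta\|)^{2m}\,m!}{(n+2m)^m}\|(f-a)^\theta_m\|^2\le\E_{\Gamma(\theta)}\|T-a\|^2\le1 .
\end{equation}
Let $P$ be the Taylor polynomial of $f$ at $0$ of degree $D=\lfloor\varepsilon n/8\rfloor$. By \eqref{eq:psiP}, it suffices to bound $\|P-a\|_{N,\theta}^2$. We split this sum at $m=D/2$.

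\emph{Low degrees.} For $j>D$, inequality \eqref{eq:bhatreg} at $\theta=0$ gives $\|f^0_j\|^2\le(n+2j)^j/j!\le(10e/\varepsilon)^j$. Hence, for $m\le D/2$,
\[
\|(f-P)^\theta_m\|\le\sum_{j>D}\binom jmr^{j-m}\|f^0_j\|\le\sum_{j>D}(40er/\varepsilon)^{j/2}\le2^{-D}.
\]
In this range $(1-r)^2N\ge n+2m$, and $\sum_{m\le D/2}m!N^{-m}\le2$. By \eqref{eq:bhatreg} and the triangle inequality, the low degrees contribute at most $\E_{\Gamma(\theta)}\|T-a\|^2+C2^{-D}$.

\emph{High degrees.} Let $N_0=(1+\varepsilon/4)n$ and $N_1=(1+\varepsilon/2)n$. By \eqref{eq:bhatreg}, $\|P\|_{N_0,0}\le1$. The Cauchy--Schwarz inequality then yields
\[
\|P^\theta_m\|^2\le\Big(\sum_l\binom{m+l}mr^l\|P^0_{m+l}\|\Big)^2\le\frac{N_0^m}{m!}\sum_l\binom{m+l}m\frac{(N_0r^2)^l}{l!}.
\]
Let $u=N_0/N_1\le1-\varepsilon/6$. Since $\sum_m\binom{m+l}mu^m=(1-u)^{-l-1}$, we obtain
\[
\|P\|^2_{N_1,\theta}\le\frac1{1-u}\exp\Big(\frac{N_0r^2}{1-u}\Big)\le\frac6\varepsilon e^{8nr^2/\varepsilon}.
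\]
As $N_1/N\le1-\varepsilon/4$, the degrees $m>D/2$ contribute at most
\[
(N_1/N)^{D/2}\|P\|^2_{N_1,\theta}\le C\exp\big(-\varepsilon^2n/64+8nr^2/\varepsilon\big)\le Ce^{-\varepsilon^2n/128}.\qedhere
\]
\end{proof}

We now prove the lower bound, taking $\Sigma=I_p$. Let $T$ be a regression estimator and let $r$ be given by Lemma \ref{lem:local} for $\varepsilon/2$. Fix a center $v$ of the covering. If $\|b-v\|\le r$ and $\sigma^2=1-\|b-v\|^2$, the vectors $(y_i-x_i^Tv,x_i)$ have covariance $\Gamma(b-v)$. View $T$ as a function of these vectors. After a translation by $v$, the lemma provides an estimator $\psi_v$, at precision $N=(1+\varepsilon/2)n$, such that
\[
\E^N_b\|\psi_v-F(b)\|^2\le\sup_{0<\sigma\le1}\E_{b,\sigma}\|T-F(b)\|^2+Ce^{-cn}\qquad\text{for }b\in\Theta,\ \|b-v\|\le r .
\]

Split an observation of precision $(1+\varepsilon)n$ into independent observations $Z'$ and $Z''$ of precisions $\varepsilon n/2$ and $N$. Let $\hat v$ be the center nearest to $Z'$, and let $v_0$ be a center within $\delta<r$ of $b$. If $\|v-b\|>r$, a one-dimensional Gaussian tail bound gives
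\[
\P(\|Z'-v\|\le\|Z'-v_0\|)\le\exp\big(-\varepsilon n(r-\delta)^2/16\big).
\]
For small $\delta$, a union bound shows that $\P(\|\hat v-b\|>r)\le e^{-\delta n}$. The estimator $\psi_{\hat v}(Z'')$ then has the required risk. \qed

\subsection{Proof of Proposition \ref{prp:lecam}}

Let $X$ be the design matrix, $Y$ the response vector, and $V=\{X^Tu:u\perp Y\}$. Write $\Pi_V$ for the orthogonal projection on $V$, and consider the event
\[
E_\theta:=\big\{\dim V=n-1,\ \|\Pi_V\theta\|^2\le(1-r^2/2)\,r^2n/p\big\}.
\]
In model \eqref{eq:reg}, conditionally on $Y$, the space $V$ is spanned by the rows of a matrix $X'$ with $n-1$ independent $\cN(0,I-\theta\theta^T)$ rows. We have $\|X'\theta\|^2\sim r^2(1-r^2)\chi^2_{n-1}$. Since $n/p\to0$, we also have $\lambda_{\min}(X'X'^T)=p(1+o_P(1))$. As $\|\Pi_V\theta\|^2\le\|X'\theta\|^2/\lambda_{\min}(X'X'^T)$, the probability of $E_\theta$ tends to one, uniformly in $\theta$.

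Now draw $\theta$ uniformly on $\Theta$ and generate $(X,Y)$ from $Z$. Write $\theta=\alpha Z/\|Z\|+\sqrt{r^2-\alpha^2}\,u$. Conditionally on $(Z,X,Y)$, the vector $u$ is uniform on the unit sphere of $Z^\perp$. Moreover $\alpha=O_P(\sqrt{(N+1)/p})=o_P(1)$. When $\dim V=n-1$, the space $V\cap Z^\perp$ has dimension at least $n-2$, so that
\[
\|\Pi_V\theta\|^2\ge(r^2-\alpha^2)\|\Pi_{V\cap Z^\perp}u\|^2\ge(1-o_P(1))\,r^2n/p .
\]
The average probability of $E_\theta$ under the simulation thus tends to zero. \qed

\subsection{Lower bounds in Theorem \ref{thm:subset}}

Let $R_N$ be the minimax risk for $\eta_k$ in \eqref{eq:seq} over $\|\theta\|^2\le1/2$. We again use $\mu=\sqrt N\theta$ and $Q_k=N\eta_k$. The risk $R_N$ is nonincreasing in $N$, while $N^2R_N$ is nondecreasing because the set of admissible $\mu$ grows. Two points on a coordinate axis give $R_N\ge c/N$ for $N\ge1$. The remainder in \eqref{eq:main} is therefore negligible for large $n$. By monotonicity, $R^*(n,k,p)\ge cR_{Cn}$ for all $n$. It suffices to prove that
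\begin{align}
R_N&\ge c\quad\text{for some }N\ge c\,n^*(k,p),\label{eq:lowa}\\
R_N&\ge c\Big(1\wedge\frac k{N\log(ek)}\Big)\quad\text{for all }N\ge1.\label{eq:lowb}
\end{align}
We use the method of two fuzzy hypotheses \cite[Theorem 2.15]{Tsy}. Suppose that two priors give laws of $Z$ within total variation distance $0.1$. Suppose also that they put mass at least $0.9$ on two parts of the parameter set where the values of $\eta_k$ are separated by $s$. Then $R_N\ge cs^2$.

\paragraph{Proof of \eqref{eq:lowa}.}
Let $k_1$ be a large numerical constant, and suppose first that $k\le k_1\sqrt p$. Let $k'=k\wedge\lfloor\sqrt p\rfloor$. Give $\mu$ a uniformly chosen support of size $k'$, with entries $\sqrt{\log(1+p/k'^2)}$. By \cite[Lemma 1]{CCT}, the $\chi^2$ divergence of this mixture from $\cN(0,I_p)$ is at most $e-1$. With $N=2k'\log(1+p/k'^2)\asymp n^*(k,p)$, the two values of $\eta_k$ are $1/2$ and $0$. The $\chi^2$ version of the same method proves \eqref{eq:lowa}.

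Suppose now that $k>k_1\sqrt p$. Apply Lemma \ref{lem:moment} with $\ell=0$ and $L=\lceil\log_2(k/\sqrt p)\rceil+5$. Set
\[
e_i=\P(\xi_i\ne0),\qquad K=\frac{2k}{e_0+e_1}\in[k,6k],\qquad t=\frac Kp .
\]
Then $t\le3$ and $te_i\le2k/p\le1$. Under prior $i$, let the $\mu_j$ be i.i.d.\ with law $\pi_i$. The $\chi^2$ divergence between the two laws of $Z$ is at most $\exp(pt^24^{-L})-1\le0.04$, so their total variation distance is at most $0.1$.

The variable $\omega^2\|\mu\|^2$ has mean $K$ and variance at most $64L^2K$. The support size has mean $Ke_i$ and variance at most $K$. For $k_1$ large, with probability at least $0.9$ they are within $K/50$ and $K/12$ of their respective means. Now $Ke_0\le k-K/6$ and $Ke_1\ge k+K/6$, and nonzero entries satisfy $\omega^2\mu_j^2\ge1$. On these events,
\[
\omega^2Q_k\ge K-\frac K{50}\quad\text{under prior }0,\qquad \omega^2Q_k\le K+\frac K{50}-\frac K{12}\quad\text{under prior }1 .
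\]
Take $N=4K/\omega^2\asymp n^*(k,p)$. Then $\|\mu\|^2\le N/2$, and the values of $\eta_k$ are separated by $1/100$.

\paragraph{Proof of \eqref{eq:lowb}.}
For bounded $k$ the claim follows from $R_N\ge c/N$. For large $k$, apply Lemma \ref{lem:moment} with $\ell=1$, $t=1$ and $L=\lceil\log_2k\rceil+5$. Let $\Lambda\ge12$. Under prior $i$, set $\mu_j=(\Lambda+\zeta_j)/\omega$ for $j\le2k$, where the $\zeta_j$ are independent copies of $\xi_i$. Set the other coordinates to zero. The common shift does not affect divergences, so the total variation distance is again at most $0.1$.

Let $S$ be the sum of the $k$ largest $\zeta_j$. Then
\[
0\le\omega^2Q_k-k\Lambda^2-2\Lambda S\le\sum_j\zeta_j^2 .
\]
The numbers of positive and of negative $\zeta_j$ are binomial with means at most $k$, and $|\zeta_j|\le8L$. Hence
\[
S=\sum_j(\zeta_j)_++O_P(L\sqrt k)=k\,\E|\xi_i|+O_P(L\sqrt k).
\]
For large $k$, with probability at least $0.9$, we have $|S-k\E|\xi_i||\le k/24$ and $\sum_j\zeta_j^2\le3k$. The values of $\omega^2Q_k$ are then separated by $k\Lambda/2-3k\ge k\Lambda/4$, and $\omega^2\|\mu\|^2\le5k\Lambda^2$. With $N=10k\Lambda^2/\omega^2$, we obtain
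\[
R_N\ge c\Lambda^{-2}\asymp\frac{k}{N\log k}.
\]
This covers all $N\ge1440k/\omega^2$. Smaller values follow by monotonicity. \qed

\appendix
\section{Auxiliary lemma}

The construction below follows \cite{WY}.

\begin{lem}\label{lem:moment}
Let $L\ge1$ be an integer, $\omega=16\sqrt L$ and $\ell\in\{0,1\}$. There are symmetric random variables $\xi_0,\xi_1$ with $|\xi_i|\in\{0\}\cup[1,8L]$, $\E\xi_i^2=1$ and
\[
\E|\xi_1|^\ell\mathbf 1_{\xi_1\ne0}-\E|\xi_0|^\ell\mathbf 1_{\xi_0\ne0}\ge1/3
\]
which have the following property. Let $0<t\le3$ satisfy $t\,\P(\xi_i\ne0)\le1$ for $i=0,1$, and define the probability measures $\pi_i=(1-t)\delta_0+t\operatorname{Law}(\xi_i/\omega)$. Then
\[
\chi^2\big(\pi_1*\cN(0,1),\ \pi_0*\cN(0,1)\big)\le t^24^{-L}.
\]
\end{lem}

\begin{proof}
Let $s$ be the best uniform error in approximating $h(u)=u^{\ell/2-1}$ on $[1,64L^2]$ by polynomials of degree at most $L$. By Markov's inequality, the best polynomial has derivative at most $2(1+s)/63$ in absolute value. Since $h(1)-h(4)\ge1/2$, we get $1/2-2s\le2(1+s)/21$, so $s>1/6$. By Hahn--Banach duality, there are probability measures $\nu_0,\nu_1$ on this interval with the same moments up to order $L$ and $\int h\,d(\nu_1-\nu_0)=2s$. Let $\xi_i$ be symmetric, with $\xi_i^2$ distributed as $\nu_i(du)/u$ and the remaining mass at zero. This gives the first assertions, and the moments of $\xi_0$ and $\xi_1$ agree up to order $2L$.

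By Jensen's inequality and symmetry, the density of $\pi_0*\cN(0,1)$ is at least $e^{-t/(2\omega^2)}\ge1/2$ times the standard normal density. Odd moments of $\pi_i$ vanish, and the moments of order $2m\ge2$ lie in $[0,t(L/4)^m]$. The Hermite expansion therefore bounds the divergence by
\[
2t^2\sum_{m>L}\frac{(L/4)^{2m}}{(2m)!}\le2t^2\sum_{m>L}(e/8)^{2m}\le t^24^{-L}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Bhat} A. Bhattacharyya. On some analogues of the amount of information and their use in statistical estimation. \emph{Sankhy\=a} 8, 1946.
\bibitem{BH} G. Bresler and A. Harbuzova. Computational equivalence of spiked covariance and spiked Wigner models via Gram--Schmidt perturbation. arXiv:2503.02802, 2025.
\bibitem{BL} L. D. Brown and M. G. Low. Asymptotic equivalence of nonparametric regression and white noise. \emph{Ann. Statist.} 24, 1996.
\bibitem{CCCTW} A. Carpentier, O. Collier, L. Comminges, A. B. Tsybakov and Y. Wang. Estimation of the $\ell_2$-norm and testing in sparse linear regression with unknown variance. \emph{Bernoulli} 28, 2022. arXiv:2010.13679.
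\bibitem{CV1} A. Carpentier and N. Verzelen. Adaptive estimation of the sparsity in the Gaussian vector model. \emph{Ann. Statist.} 47, 2019.
\bibitem{CV2} A. Carpentier and N. Verzelen. Optimal sparsity testing in linear regression model. \emph{Bernoulli} 27, 2021. arXiv:1901.08802.
\bibitem{CCT} O. Collier, L. Comminges and A. B. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{Ann. Statist.} 45, 2017. Numbering as in arXiv:1502.00665.
\bibitem{Dicker} L. H. Dicker. Variance estimation in high-dimensional linear models. \emph{Biometrika} 101, 2014.
\bibitem{FSWW} Z. Fan, Y. Shen, H. Wang and Y. Wu. Empirical Bayes linear regression in high dimensions: method of moments and sub-linear sample complexity. arXiv:2608.16771, 2026.
\bibitem{ITV} Yu. I. Ingster, A. B. Tsybakov and N. Verzelen. Detection boundary in sparse regression. \emph{Electron. J. Stat.} 4, 2010.
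\bibitem{Kolm} A. N. Kolmogorov. Unbiased estimates. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 14, 1950.
\bibitem{Kunisky} D. Kunisky. Hypothesis testing with low-degree polynomials in the Morris class of exponential families. \emph{COLT}, 2021.
\bibitem{LP} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{LNS} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 1999.
\bibitem{LBP} M. Lou, G. Bresler and A. Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717, 2024.
\bibitem{Meister} A. Meister. Asymptotic equivalence of functional linear regression and a white noise inverse problem. \emph{Ann. Statist.} 39, 2011.
\bibitem{SW} T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.} 50, 2022.
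\bibitem{SC} W. Su and E. Cand\`es. SLOPE is adaptive to unknown sparsity and asymptotically minimax. \emph{Ann. Statist.} 44, 2016.
\bibitem{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{VG} N. Verzelen and E. Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli} 24, 2018. arXiv:1602.08006.
\bibitem{WY} Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.} 47, 2019.
\end{thebibliography}

\end{document}
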